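# Counting the Causal Structures Distinguishable by Low-Order Conditional Independencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that tests only conditional independencies (CIs) of order at most $k$ can identify a causal DAG up to a class represented by a $k$-CPDAG. We determine how many such classes there are and what a typical one looks like. For every fixed $k$, almost every class arises by attaching about $n/2$ sinks to a DAG whose Markov blankets have at most $k$ nodes, and it consists of a single Markov equivalence class. This gives an asymptotic formula for the number of $k$-CPDAGs on $n$ nodes. Its binary logarithm is $n^2/4+\frac12\gamma_k n\log n+O(n\log\log n)$, where $\gamma_k=\sqrt k+O(1)$ is an explicit rational number. For growing order, the leading term remains $n^2/4$ exactly when $k=o(n)$. It reaches the value $n^2/2$ of unrestricted CI testing exactly when $k\ge n/2-o(n)$.

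## 1 Introduction

Constraint-based methods learn a directed acyclic graph (DAG) from CI statements $(a\perp b\mid Z)$. Since tests with large conditioning sets are unreliable, it is common to allow only statements of *order* $|Z|\le k$. DAGs that agree on these statements are then indistinguishable, and we say that they lie in the same *$k$-class*.

In this paper, we ask how much can still be distinguished. Let $N_k(n)$ be the number of $k$-classes on $n$ labelled nodes. Then $\log_2N_k(n)$ is the largest number of bits that all tests of order at most $k$ together can reveal about a DAG. With no bound on the order, this is about $n^2/2$, or one bit for each pair of nodes.

A small example shows where information is lost. Let $k=1$ and add a sink $t$ to a given DAG. If that DAG is $a\to b$, the four possible parent sets of $t$ give four different sets of CIs. If it is $a\to c\leftarrow b$, the parent sets $\{a,b\}$ and $\{a,b,c\}$ both leave $(a\perp b)$ as the only CI of order at most one. The difference is that the second DAG has a Markov blanket with more than $k$ nodes. We will see that this obstruction governs the asymptotics of $N_k(n)$.

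**Previous Work.** Wienöbst and Liśkiewicz (2020) proved that every $k$-class is represented by a completed partially directed acyclic graph (CPDAG), which their algorithm LOCI computes. In a remark in the appendix of their extended version, they call these graphs $k$-CPDAGs, observe that they form a hierarchy ending with all CPDAGs, and suggest studying them in connection with counting. This is the question we take up. Kocaoglu (2023) characterized the same classes through ancestral graphs, and Kook and Mogensen (2026) use them as targets for exact learning.

Counting results exist at the two ends of the hierarchy. For $k=0$, Textor, Idelberger, and Liśkiewicz (2015) showed that, up to isomorphism, the classes correspond to posets without a three-element chain. The leading term $n^2/4$ for $k=0$ follows from this. Without a bound on the order, Gillispie and Perlman (2001) enumerated the classes for $n\le10$, and Schmid and Sly (2022) proved that their number is asymptotically a constant fraction of the number of DAGs. For fixed $k\ge1$, to our knowledge, even the coefficient of $n^2$ was unknown. The model for our main theorem is the result of Kleitman and Rothschild (1975), who counted posets by showing that almost all of them have three layers.

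**Our Results.** Let $\tau_k(m)$ be the number of Markov equivalence classes on $m$ nodes in which every Markov blanket has at most $k$ nodes. For each fixed $k$, we prove that
$$N_k(n)=(1+o(1))\sum_{m=0}^n\binom nm\tau_k(m)\,2^{m(n-m)},$$
and we describe almost all $k$-classes (Theorem 1). We also determine the growth of $\tau_k$. It follows that marginal independencies already provide about $n^2/4$ bits, while each further fixed order adds only $\Theta(n\log n)$ bits, with an explicit constant.

For growing $k$, we show that a linear order is necessary and sufficient to improve on the coefficient $1/4$. Order $n/2-o(n)$ is necessary and sufficient to reach the coefficient $1/2$ (Theorem 2).

**Structure of the paper.** Section 2 fixes notation. Section 3 constructs the classes that turn out to be typical, and Section 4 develops the tools for excluding all others. Sections 5 and 6 give the results for fixed and for growing order, and Section 7 discusses them. The longer proofs are in the appendix.

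## 2 Preliminaries

All graphs are labelled and all logarithms are binary. We write $\mathrm{Pa}(v)$ for the parents of $v$, and count every node as its own ancestor and descendant. A *sink* is a node without children. A set $U$ is *ancestral* if it contains the parents of its members. The subgraph of $D$ induced by $U$ is $D[U]$. The *Markov blanket* $\mathrm{Mb}_D(v)$ consists of the parents of $v$, its children, and the other parents of its children.

A *walk* is a sequence of nodes in which consecutive nodes are adjacent. Nodes and edges may repeat. An inner occurrence of a node is a *collider* if both walk edges at that occurrence point to it. A walk is *$Z$-open* if all its colliders are in $Z$ and all other occurrences, including its ends, are outside $Z$. Distinct nodes $a,b\notin Z$ are *d-separated* by $Z$ iff no $Z$-open walk joins them. This is equivalent to the usual definition by paths (Shachter 1998; Koster 2002).

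Two DAGs are *$k$-equivalent* if they have the same d-separations $(a\perp b\mid Z)$ with $|Z|\le k$. They are *Markov equivalent* if this holds for all $k$. A DAG is *edge maximal* if no DAG in its $k$-class properly contains it. We use three known facts.

* **(F1)** DAGs are Markov equivalent iff they have the same skeleton and the same v-structures, that is, induced subgraphs $a\to c\leftarrow b$ (Verma and Pearl 1990). In particular, they then have the same Markov blankets.
* **(F2)** Nonadjacent nodes are d-separated by the parents of the one that comes later in a topological order. If $U$ is ancestral and $a\in U$, then $\mathrm{Mb}_{D[U]}(a)$ d-separates $a$ in $D$ from every remaining node of $U$ (see Pearl 2009).
* **(F3)** The edge maximal DAGs of a $k$-class form exactly one Markov equivalence class. Its CPDAG is the $k$-CPDAG of the class (Wienöbst and Liśkiewicz 2020, Theorem 1 and Corollary 3 of the extended version).

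Thus $N_k(n)$ is also the number of $k$-CPDAGs. We write $\binom N{\le j}=\sum_{i\le j}\binom Ni$. The binomial theorem gives
$$\binom N{\le j}\le x^{-j}(1+x)^N\qquad(0<x\le1),\tag{1}$$
and hence $\binom N{\le j}\le(eN/j)^j$ for $0<j\le N$. Except in Section 6 and Appendix C, asymptotic statements in $n$ and $m$ are for fixed $k$, and implied constants may depend on $k$.

## 3 Models Determined by Low-Order CIs

We begin with DAGs in which adjacencies can be detected by small conditioning sets, although there may be quadratically many edges.

**Definition 1 (Thin and Two-Level DAGs).** A DAG is *thin* if all its Markov blankets have at most $k$ nodes. A DAG $D$ is *two-level* with respect to a partition $(S,T)$ of its nodes if $D[S]$ is thin and every node of $T$ is a sink. Its *code* consists of $S$, the Markov equivalence class of $D[S]$, and the sets $\mathrm{Pa}(t)\subseteq S$ for $t\in T$.

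By (F1), DAGs with the same code are Markov equivalent. The number of codes is
$$\Sigma_k(n)=\sum_{m=0}^n\binom nm\tau_k(m)\,2^{m(n-m)}\ \ge\ 2^{\lfloor n^2/4\rfloor}.$$

**Lemma 1.** *In a two-level DAG, any two nonadjacent nodes that are not both in $T$ are d-separated by a subset of $S$ of size at most $k$.*

*Proof.* For two nodes of $S$, use the first part of (F2). For $s\in S$ and $t\in T$, use the second part with $U=S\cup\{t\}$. The blanket of $s$ in $D[U]$ equals its blanket in $D[S]$. ∎

**Proposition 1.** *At least $(1-o(1))\Sigma_k(n)$ of the $k$-classes have the following form. The class is a single Markov equivalence class, and its DAGs have $n/2+O(n^{2/3})$ sinks whose deletion leaves a thin DAG.*

*Proof.* Since $\tau_k(m)\le n^{kn}$, the codes with $\big||S|-n/2\big|>n^{2/3}$ form a vanishing fraction of all codes. For every other $S$, independent uniform choices of the parent sets satisfy the following conditions with probability $1-2^{-\Omega(n)}$:

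1. Every node of $T$ has at least $k+2$ parents.
2. Every node of $S$ has a child in $T$.
3. $\mathrm{Pa}(t)\not\subseteq\mathrm{Pa}(t')$ for all distinct $t,t'\in T$.

Let $D$ have such a code. By Lemma 1, a new edge with an end in $S$ destroys a CI of order at most $k$. So does a new edge $t\to t'$, because it creates the path $s\to t\to t'$ for some $s\notin\mathrm{Pa}(t')$. Hence $D$ is edge maximal.

A node of $S$ has at most $k$ neighbors in $S$, so by condition 1 every edge into $T$ belongs to a v-structure. By (F1) and (F3), all edge maximal DAGs of the class therefore have the same code as $D$. By condition 2, their set of sinks is $T$. Thus different codes of this kind give different classes.

Finally, every DAG of the class is a subgraph of an edge maximal one. Deleting edges from the latter gives a two-level DAG with an additional CI of order at most $k$, by Lemma 1. So all DAGs of the class are edge maximal, and (F3) applies. ∎

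To evaluate $\Sigma_k(n)$, we need the growth of $\tau_k$. It is described by the following constant.

**Definition 2.** For an integer $\ell\ge1$, write $k=r_1+\dots+r_\ell$ with nonnegative integers that differ by at most one, and put $\psi_k(\ell)=\sum_i1/(r_i+1)$. Let $d\ge1$ be the integer with $d(d-1)\le k<d(d+1)$. Then $\psi_k(d)\le1<\psi_k(d+1)$, and we define
$$\gamma_k=d-1+\frac{1-\psi_k(d)}{\psi_k(d+1)-\psi_k(d)}.$$

Thus $\gamma_k+1$ is the point at which the linear interpolation of $\psi_k$ equals one. Since $\psi_k(\ell)$ strictly increases with $\ell$ and strictly decreases with $k$, the sequence $\gamma_k$ is strictly increasing. Moreover, $\gamma_{j(j+1)}=j$ and $\gamma_k=\sqrt k+O(1)$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\gamma_k$ | 0 | 1/2 | 1 | 5/4 | 3/2 | 12/7 | 2 | 15/7 | 7/3 | 5/2 |

*Table 1: The first values of $\gamma_k$.*

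**Proposition 2.** *We have $\log\tau_k(m)=\gamma_km\log m+O(m\log\log m)$. Moreover, for $k\ge1$ there is a constant $\theta>0$ such that at most*
$$m^{\gamma_km-\theta g}\,2^{O(m)}\tag{2}$$
*thin DAGs on $m$ nodes have $g$ or more nodes with a Markov blanket of size less than $k$.*

The proof is in Appendix A.

## 4 Determining the Parent Sets

For an upper bound on $N_k(n)$, we build an edge maximal DAG node by node and bound the number of parent sets available at each step.

### 4.1 Closed Sets

**Definition 3.** Let $H$ be a DAG, $|Z|\le k$ and $u\notin Z$. The *ball* $R(u,Z)$ is the set of nodes at which a $Z$-open walk from $u$ can end, including $u$ itself. A set $P$ of nodes is *closed* if every node outside $P$ lies in a ball disjoint from $P$. The number of closed sets of $H$ is denoted by $\mathrm{cl}(H)$.

For $a\to c\leftarrow b$ and $k=1$, the closed sets are the empty set, the singletons, and the whole set. In particular, the set $\{a,b\}$ from the introduction is not closed. The next lemma is a variant of the edge insertion lemma of Wienöbst and Liśkiewicz (2020). Its advantage for counting is that it refers only to the part of the DAG already built.

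**Lemma 2.** *Let $D$ be edge maximal, let $U$ be ancestral, and let $t\notin U$ satisfy $\mathrm{Pa}(t)\subseteq U$. Then $\mathrm{Pa}(t)$ is closed in $D[U]$.*

*Proof.* Otherwise, there is a node $s\in U\setminus\mathrm{Pa}(t)$ such that every ball of $D[U]$ containing $s$ meets $\mathrm{Pa}(t)$. Adding $s\to t$ gives a DAG $D'$ in which $U$ is still ancestral. We show that $D'$ is $k$-equivalent to $D$, contrary to maximality.

Let $|Z|\le k$ and consider a $Z$-open walk in $D'$ that uses the new edge. After reversing the walk if necessary, it traverses this edge from $s$ to $t$. Let $u\to\dots\to s\to t$ be the longest directed stretch of the walk ending with that traversal. All nodes of the stretch except $t$ lie in $U\setminus Z$, so $s\in R(u,Z\cap U)$. Hence $D[U]$ has a $(Z\cap U)$-open walk from $u$ to some $p\in\mathrm{Pa}(t)$.

Replace the stretch by this walk followed by $p\to t$. The node $u$ either starts the whole walk or is preceded by an edge pointing away from $u$, so it does not become a collider. The node $p$ is not a collider, and the status of $t$ is unchanged. The new walk is therefore $Z$-open, has the same ends, and uses $s\to t$ less often. Repeating this gives a $Z$-open walk in $D$. ∎

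From now on, we need only three properties of closed sets.

**Lemma 3.** *Let $P$ be closed in $H$.*

* *(a) Let $p\notin P$. The children of $p$ in $P$, together with their parents in $P$, comprise at most $k$ nodes.*
* *(b) If $b$ has a descendant in $P$, then $P$ contains either all parents of $b$ or fewer than $k$ of them.*
* *(c) Let $v\in W$ and $M=\mathrm{Pa}_H(v)\cup\mathrm{Mb}_{H[W]}(v)$. If $M\subseteq P$ and $|M|>k$, then $v\in P$.*

*Proof.* (a) Take a ball $R(u,Z)$ that contains $p$ and avoids $P$, and a $Z$-open walk from $u$ to $p$. If $c\in P$ is a child of $p$, the extension by $p\to c$ cannot be open, so $c\in Z$. If $p'\in P$ is a parent of $c$, the further extension by $c\leftarrow p'$ shows that $p'\in Z$.

(b) Suppose that $b$ has a parent $p\notin P$, and take a ball and a walk as in (a). A directed path $p\to b\to\cdots$ ending in $P$ must meet $Z$. Follow it to its first node $z\in Z$, return along it to $b$, and step to any parent $p'$ of $b$. Here $z=b$ is allowed. The resulting walk is open unless $p'\in Z$. Thus all parents of $b$ in $P$ lie in $Z$. By acyclicity, none of them is $z$.

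(c) Suppose that $v$ lies in a ball $R(u,Z)$ that avoids $P$. An open walk from $u$ to $v$ cannot end with an edge $p\to v$, since then $p\in P$ would lie in the ball. We can therefore extend the walk to any neighbor of $v$ without making $v$ a collider. So all parents and children of $v$ in $M$ lie in $Z$. As in (a), the remaining nodes of $M$ also lie in $Z$. This contradicts $|M|>k$. ∎

### 4.2 The Number of Closed Sets

Nodes with many parents contribute little to the number of closed sets.

**Lemma 4.** *Let $A$ and $B$ be sets of nodes of $H$ such that every node of $B$ has more than $k$ parents in $A$. A closed set $P$ is determined by $P\setminus B$ and by $X=\{v\in B\cap P:\mathrm{Pa}(v)\not\subseteq P\}$. Moreover,*
$$\sum_{v\in X}\big(|\mathrm{Pa}(v)\cap A|-k\big)\le k|A|.$$

*Proof.* By Lemma 3(c) with $W=\{v\}$, a node $v\in B$ lies in $P$ iff $v\in X$ or $\mathrm{Pa}(v)\subseteq P$. So $P$ can be recovered in topological order. For the inequality, count the edges from $A\setminus P$ to $X$. By Lemma 3(b), at least $|\mathrm{Pa}(v)\cap A|-k$ of them enter each $v\in X$. By Lemma 3(a), at most $k$ leave each node of $A\setminus P$. ∎

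In a thin DAG, every singleton $\{v\}=R(v,\mathrm{Mb}(v))$ is a ball, so all sets are closed. The main result of this section is a quantitative converse, proved in Appendix B.

**Proposition 3.** *There is an $\varepsilon>0$, depending only on $k$, such that every DAG $H$ on $m$ nodes has a set $Y$ of nodes with $\mathrm{cl}(H)\le2^{m-\varepsilon|Y|}$ and*
$$|\mathrm{Mb}_{H-Y}(v)|+|\mathrm{Pa}_H(v)\cap Y|\le k\qquad\text{for all }v\notin Y.\tag{3}$$

## 5 Determining the Number of $k$-CPDAGs

The upper bound has three stages. First, after discarding few classes, the nodes with fewer than $n^{3/4}$ parents have only $O(n^{3/2})$ parents in total. Second, each other node either chooses a closed set in a sparse ancestral subgraph $H$, or has far fewer choices. The count thus reduces to a sum of terms $\mathrm{cl}(H)^h$ with $h=\Theta(n)$. Third, by Proposition 3, each exceptional node of $H$ reduces this term by a factor $2^{\Omega(n)}$, whereas it accounts for only $2^{o(n)}$ additional choices of $H$. Appendix B carries out these stages and proves our main result.

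**Theorem 1.** *For every fixed $k\ge0$,*
$$N_k(n)=(1+o(1))\sum_{m=0}^n\binom nm\tau_k(m)\,2^{m(n-m)}$$
*and*
$$\log N_k(n)=\frac{n^2}4+\frac{\gamma_k}2\,n\log n+O(n\log\log n).$$
*All but an $o(1)$ fraction of the $k$-classes are single Markov equivalence classes whose DAGs have $(1/2+o(1))n$ sinks and become thin when the sinks are deleted.*

For example, $\tau_0(m)=1$, and $\tau_1(m)=\sum_j m!/(2^j\,j!\,(m-2j)!)$ is the number of matchings on $m$ nodes. Since $\gamma_k$ is strictly increasing, we also obtain the size of each step of the hierarchy.

**Corollary 1.** *For fixed $k$, the proportion of $(k+1)$-CPDAGs that are $k$-CPDAGs is $n^{-(\gamma_{k+1}-\gamma_k+o(1))n/2}$.*

## 6 Analysis for Growing Order

Lemmas 1–4 hold for all $k$, so they also apply when $k=k(n)$. Appendix C derives the following result from them.

**Theorem 2.**

* *(a) There are absolute constants $c,C>0$ such that, for $n\ge3$ and $1\le k\le n$,*
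$$\lfloor n^2/4\rfloor+ckn\ \le\ \log N_k(n)\ \le\ n^2/4+Ckn\log(en/k).$$
*In particular, $\log N_k(n)\sim n^2/4$ iff $k=o(n)$.*
* *(b) We have $\log N_k(n)\sim n^2/2$ iff $\liminf k/n\ge1/2$.*

## 7 Discussion

We have counted the $k$-CPDAGs asymptotically for every fixed $k$ and described almost all of them. To leading order, CI tests of any sublinear order can carry half as many bits as unrestricted tests, and marginal tests already achieve this. The classes are very unequal. For fixed $k$, a $k$-class contains on average $2^{(1/4+o(1))n^2}$ Markov equivalence classes, yet almost every $k$-class contains just one. Hence, for almost every DAG-representable input, LOCI returns the CPDAG of the true DAG.

These statements give equal weight to every class, and the typical class is dense. They do not describe the performance of a learner on sparse random DAGs. Two quantitative questions remain open: whether the logarithmic factor in Theorem 2(a) can be removed, and how $n^{-2}\log N_k(n)$ behaves for $k\sim\alpha n$ with $0<\alpha<1/2$.

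# Appendix

## A Proof of Proposition 2

The case $k=0$ is trivial. Let $k\ge1$, and write $\gamma=\gamma_k$ and $\psi=\psi_k$. The *family* of $v$ is $\{v\}\cup\mathrm{Pa}(v)$. We call a DAG *linear* if the families of any two distinct nodes share at most one node.

**Lemma 5.** *There is a $\theta>0$ such that a thin linear DAG on $m$ nodes, at least $g$ of which have blankets of size less than $k$, has at most $\gamma m-\theta g$ edges.*

*Proof.* Let $\varphi$ interpolate $r\mapsto1/(r+1)$ linearly between nonnegative integers. This function is convex and decreasing, and $\psi(\ell)=\ell\varphi(k/\ell)$. Writing $\varphi$ as a supremum of affine functions shows that $\psi$ is convex. With $\beta=\psi(d+1)-\psi(d)>0$, it follows that
$$\psi(\ell)\ge1+\beta(\ell-1-\gamma)\qquad\text{for all integers }\ell\ge1,$$
because the right side is the line through the values at $d$ and $d+1$.

Suppose that $v$ lies in $\ell_v$ families, of sizes $r_1+1,\dots,r_{\ell_v}+1$, and put $w_v=\sum_i1/(r_i+1)$. By linearity, $\sum_ir_i=|\mathrm{Mb}(v)|\le k$. Jensen's inequality gives $w_v\ge\psi(\ell_v)$. If $|\mathrm{Mb}(v)|<k$, we may first increase $r_1$ by one, which gives $w_v\ge\psi(\ell_v)+1/(k(k+1))$.

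Each family contributes one to $\sum_vw_v$. If there are $f$ edges, then $\sum_v\ell_v=m+f$. Therefore
$$m=\sum_vw_v\ge m+\beta(f-\gamma m)+\frac g{k(k+1)},$$
and we can take $\theta=1/(\beta k(k+1))$. ∎

*Proof of the upper bound (2).* Given a thin DAG $H$, choose a maximal linear spanning subgraph $H'$. Deleting edges does not enlarge blankets. By Lemma 5 and (1) with $x=1/m$, there are at most
$$\binom{m^2}{\le\gamma m-\theta g}\le m^{\gamma m-\theta g}e^m$$
possibilities for $H'$. If an edge $u\to v$ of $H$ is missing from $H'$, then by maximality some family of $H'$ contains both $u$ and a member of the family of $v$ in $H'$. Given $H'$ and $v$, this leaves at most $(k+1)^2$ candidates for $u$. So each $H'$ arises from $2^{O(m)}$ DAGs $H$. This proves (2), and $g=0$ gives the upper bound on $\tau_k(m)$. ∎

*Proof of the lower bound.* We use a layered version of the configuration model (Bollobás 1980). Each node receives *slots* labelled by the parts of a partition of $k$ from Definition 2. Nodes of type I have $d$ slots, and nodes of type II have $d+1$. A slot labelled $r$ has weight $1/(r+1)$. Let a fraction $\gamma-d+1$ of the nodes have type II. On average, a node then has $\gamma+1$ slots and total weight one.

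We want to mark exactly one slot of each node so that, for each $r$, exactly a fraction $1/(r+1)$ of the slots labelled $r$ is marked. If $k=d(d-1)$, all nodes have $d$ slots labelled $d-1$, and any marking works. Otherwise, put $q=\lfloor\sqrt k\rfloor$. There are two cases.

* If $d(d-1)<k<d^2$, then $q=d-1$. Type I has $d^2-k\ge1$ slots labelled $q$. Type II has $d^2-1-k\le d-2$ slots labelled $d-2$, and its other slots are labelled $q$.
* If $d^2\le k<d(d+1)$, then $q=d$. Type I has $d(d+1)-k\ge1$ slots labelled $q$. Type II has $d(d+1)-k\le d$ slots labelled $d-1$, and its other slots are labelled $q$.

Recall that type I has total weight $\psi(d)\le1$. Thus each type has a slot labelled $q$, and its slots with other labels have total weight at most one. For each type and each $r\ne q$, mark an $r$-slot on a fraction of its nodes equal to the total weight of the $r$-slots of one such node. These sets of nodes can be chosen disjoint. Mark a $q$-slot on all remaining nodes. The requirement holds for $r\ne q$ by construction. It then holds for $q$, because the total weight equals the number of nodes. All fractions are rational, so the construction can be realized on a block whose size depends only on $k$.

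Form $\lfloor m/w\rfloor$ layers of $w=\Theta(m/\log m)$ nodes, each a union of such blocks, and leave the other nodes isolated. Give a node whose marked slot is labelled $r$ exactly $r$ *sockets*, also labelled $r$. Each layer has equally many unmarked $r$-slots and $r$-sockets, say $a_rw$, and $\sum_ra_r=\gamma$. For each $r$ and each pair of consecutive layers, choose a bijection from the unmarked $r$-slots of the first layer to the $r$-sockets of the second. Draw the corresponding directed edges, merging parallel ones.

The resulting DAG is thin. A marked $r$-slot accounts for at most $r$ parents, and an unmarked $r$-slot for at most one child and $r-1$ other parents of that child. The logarithm of the number of choices is
$$(\lfloor m/w\rfloor-1)\sum_r\log\big((a_rw)!\big)=\gamma m\log m-O(m\log\log m).$$
Given the skeleton, each slot has at most $k^2$ possible sockets. So each skeleton arises $2^{O(m)}$ times. Different skeletons give different Markov equivalence classes. ∎

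## B Proof of Theorem 1

We first prove the structural statement from Section 4.

*Proof of Proposition 3.* Put $\sigma=m-\log\mathrm{cl}(H)\ge0$ and $\kappa=2(k+1)^2$. It suffices to find a set $Y$ satisfying (3) with $|Y|=O(\sigma)$.

Call a set $K$ of at most $\kappa$ nodes *constrained* if some subset of $K$ is not of the form $P\cap K$ with $P$ closed. Choose a maximal collection of disjoint constrained sets, say $j$ of them, and let $Y_0$ be their union. Then $\mathrm{cl}(H)\le2^m(1-2^{-\kappa})^j$, so $|Y_0|=O(\sigma)$. No constrained set is disjoint from $Y_0$.

Let $Y_1$ be the set of nodes with more than $k$ parents in $Y_0$. Lemma 4 with $A=Y_0$ and $B=Y_1$, followed by (1) with $x=1/2$, gives
$$\mathrm{cl}(H)\le2^{m-|Y_1|}\binom{|Y_1|}{\le k|Y_0|}\le2^{m+k|Y_0|}(3/4)^{|Y_1|}.$$
Hence $|Y_1|=O(\sigma)$. For every node of $Y_0$ with at most $k+1$ children outside $Y_0$, put these children into a set $Y_2$. Then $Y=Y_0\cup Y_1\cup Y_2$ has size $O(\sigma)$.

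A node together with $k+1$ of its children is constrained by Lemma 3(a). A node together with $k+1$ of its parents is constrained by Lemma 3(b). Thus all in-degrees and out-degrees in $H-Y_0$ are at most $k$, and its blankets have at most $k(k+1)$ nodes.

Let $v\notin Y$, and suppose that $M=\mathrm{Mb}_{H-Y_0}(v)\cup(\mathrm{Pa}(v)\cap Y_0)$ has more than $k$ nodes. The node $v$ has at most $k$ parents in $Y_0$. Each of them has at least $k+1$ children outside $Y_0\cup\{v\}$, because $v\notin Y_2$. Let $K$ consist of $\mathrm{Mb}_{H-Y_0}(v)$ and $k+1$ such children for each of these parents. Every closed set containing $K$ contains $M$ by Lemma 3(a), and hence contains $v$ by Lemma 3(c). Since $v\notin K$ and $|K|+1\le2k(k+1)+1\le\kappa$, the set $K\cup\{v\}$ is constrained. It is also disjoint from $Y_0$, which is impossible.

So $|M|\le k$. The two sets counted in (3) are disjoint subsets of $M$, which proves (3). ∎

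For the rest of this section, let $n$ be large and $\Delta=n^{3/4}$. A node is *heavy* if it has at least $\Delta$ parents, and *light* otherwise. The next three lemmas correspond to the stages in Section 5.

**Lemma 6.** *At most $2^{n^2/4-\Omega(n^{7/4})}$ edge maximal DAGs have more than $2n^{3/2}$ edges into light nodes.*

*Proof.* Suppose that $s$ nodes have fewer than $\sqrt n$ parents, $\mu$ further nodes are light, and $h$ are heavy. The assumption gives $\mu\ge n^{3/4}$. Fix this partition and a topological order, in $2^{O(n\log n)}$ ways, and choose the parent sets in that order.

The light nodes have at most $2^{(n^{3/2}+\mu\Delta)\log n}$ choices in total. The parent set of a heavy node is closed in the DAG on the earlier nodes, by Lemma 2. Apply Lemma 4, taking for $A$ all earlier nodes and for $B$ those with at least $\sqrt n$ parents. Then $|X|=O(\sqrt n)$, so there are at most $2^{s+O(\sqrt n\log n)}$ choices.

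Since $sh\le(n-\mu)^2/4\le n^2/4-\mu n/4$, the logarithm of the total is at most
$$n^2/4-\mu(n/4-\Delta\log n)+O(n^{3/2}\log n)=n^2/4-\Omega(n^{7/4}).\qquad∎$$

A *frame* consists of a partition $(S,L,T)$ of the nodes and a parent set for each node of $S\cup L$. These parent sets must each have size less than $\Delta$, and total size at most $2n^{3/2}$. Those of $S$ must lie in $S$ and define a DAG $H$ on $S$. We write $m=|S|$, $l=|L|$ and $h=|T|$. There are $2^{O(n^{3/2}\log n)}$ frames.

A *completion* of a frame is an edge maximal DAG with the prescribed parent sets in which all nodes of $T$ are heavy and every node of $L$ has an ancestor in $T$. Every edge maximal DAG not counted in Lemma 6 is a completion: take for $T$ its heavy nodes and for $S$ the nodes without a heavy ancestor.

**Lemma 7.** *A frame has at most $\big(\mathrm{cl}(H)+2^{m+l-\Delta/2}\big)^h$ completions.*

*Proof.* Call $t\in T$ *regular* if $\mathrm{Pa}(t)\subseteq S$. Choose the set of irregular nodes, say of size $j$. Choose the order in which they occur in some topological order of the completion, in at most $n^j$ ways. By Lemma 2, each regular node has at most $\mathrm{cl}(H)$ possible parent sets. Fix these, and then process the irregular nodes in order.

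When $t$ is processed, let $U$ be the largest set of nodes whose parent sets are already fixed and lie in $U$. This set is ancestral, omits $t$, and contains all other ancestors of $t$. The DAG on $U$ is known, and $P=\mathrm{Pa}(t)$ is closed in it. By Lemma 4 with $A=U$ and $B=U\cap T$, the set $P$ is determined by $P\cap(S\cup L)$ and a set of $O(n^{1/4})$ further nodes.

As $P\not\subseteq S$, some node of $T$ has a descendant in $P$. Let $b\in U$ be a topologically first such node. All its parents lie in $S$, since every node of $L\cup T$ has an ancestor in $T$. There are at most $n$ choices for $b$. By Lemma 3(b), there are then at most $n^k+1$ choices for $P\cap\mathrm{Pa}(b)$. Since $b$ is heavy, the rest of $P\cap(S\cup L)$ has at most $2^{m+l-\Delta}$ choices. In total, $P$ has at most
$$2^{m+l-\Delta+O(n^{1/4}\log n)}\le2^{m+l-\Delta/2}/n$$
possible values. The number of completions is therefore at most $\sum_j\binom hj\mathrm{cl}(H)^{h-j}2^{(m+l-\Delta/2)j}$, as claimed. ∎

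**Lemma 8.** *Let $n/4\le m\le n$ and $h\ge n/3$. Let $\mathcal H$ be a set of DAGs on the same $m$ nodes, all of whose nodes are light, and no two of which are Markov equivalent. Then, uniformly in these choices,*
$$\sum_{H\in\mathcal H}\mathrm{cl}(H)^h\le(1+o(1))\,\tau_k(m)\,2^{mh}.$$

*Proof.* Choose for each $H$ a set $Y$ as in Proposition 3. If $Y$ is empty, then $H$ is thin. These DAGs contribute at most $\tau_k(m)2^{mh}$. We show that at most $\tau_k(m)2^{o(n)y}$ members of $\mathcal H$ have $|Y|=y\ge1$, with the $o(n)$ term independent of $y$. This suffices, because $\sum_{y\ge1}2^{(o(n)-\varepsilon h)y}=o(1)$.

There are at most $n^{(\Delta+1)y}=2^{o(n)y}$ choices for $Y$ and the parent sets of its nodes. Let $F$ be the set of edges from $Y$ to its complement. Let $H_0$ be obtained from $H$ by deleting all edges incident with $Y$. By (3), $H_0$ is a thin DAG on $m$ nodes. Put $\eta=(\log n)^{-1/2}$ and distinguish two cases.

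1. *$|F|\le\eta ny$.* There are at most $(e/\eta)^{\eta ny}=2^{o(n)y}$ choices for $F$ and $\tau_k(m)$ choices for the Markov equivalence class of $H_0$. The skeleton of $H$ is now known. For each head of an edge in $F$, specify which of its at most $k$ neighbors in $H_0$ are parents. This gives at most $2^{k|F|}=2^{o(n)y}$ choices. The v-structures centered at these heads or in $Y$ are now determined, and those centered elsewhere are the same as in $H_0$. By (F1), at most one member of $\mathcal H$ fits these data.

2. *$|F|>\eta ny$.* By (3), each node is the head of at most $k$ edges of $F$. Hence $k\ge1$ and $y<k\sqrt{\log n}$. There are at most $(y+1)^{kn}=2^{O(n\log\log n)}$ choices for $F$. The edges of $F$ have at least $\eta n/k$ distinct heads, and by (3) each has a blanket of size less than $k$ in $H_0$. By both parts of Proposition 2, there are at most
$$\tau_k(m)\,2^{O(n\log\log n)-\Omega(n\sqrt{\log n})}$$
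choices for $H_0$. So the pair $(F,H_0)$ has at most $\tau_k(m)$ choices, and it completes the description of $H$. ∎

*Proof of Theorem 1.* For each set $S$, consider the Markov equivalence classes on $S$ that contain a DAG with only light nodes, and fix one such DAG in each. Call a frame *normal* if its DAG $H$ is one of these representatives.

In a completion, no edge enters $S$ from outside. Replacing $H$ by its representative therefore preserves acyclicity, the skeleton and the v-structures. By (F1) and (F3), the result is a completion of a normal frame and lies in the same $k$-class. Since $\Sigma_k(n)\ge2^{\lfloor n^2/4\rfloor}$, Lemmas 6 and 7 give
$$N_k(n)\le o(\Sigma_k(n))+\sum_{\text{normal frames}}\big(\mathrm{cl}(H)+2^{m+l-\Delta/2}\big)^h.$$

Every summand is at most $2^{h(n-h)+h}$. If $h\notin[n/3,2n/3]$, this is $2^{n^2/4-\Omega(n^2)}$. If $h\ge n/3$ and $\mathrm{cl}(H)\le2^{m+l-\Delta/4}$, the summand is at most $2^{n^2/4-\Omega(n^{7/4})}$. There are only $2^{O(n^{3/2}\log n)}$ frames, so these two kinds contribute $o(\Sigma_k(n))$.

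For each remaining frame, $2^{m+l-\Delta/4}<\mathrm{cl}(H)\le2^m$. Hence $l<\Delta/4$ and $m\ge n/4$, and the summand is at most
$$\mathrm{cl}(H)^h(1+2^{-\Delta/4})^h=(1+o(1))\,\mathrm{cl}(H)^h.$$
Given $T$ and $l$, there are at most $n^{(\Delta+1)l}$ choices for $L$ and its parent sets. We sum over $H$ by Lemma 8. Adding isolated nodes shows that $\tau_k(m)\le\tau_k(n-h)$, and we have $mh=(n-h)h-lh$. Therefore
$$N_k(n)\le o(\Sigma_k(n))+(1+o(1))\sum_{h\ge n/3}\binom nh\tau_k(n-h)\,2^{(n-h)h}\sum_{l\ge0}\big(n^{\Delta+1}2^{-n/3}\big)^l.$$
The last sum is $1+o(1)$, so $N_k(n)\le(1+o(1))\Sigma_k(n)$. Proposition 1 gives the matching lower bound and the description of almost all classes.

Finally, by Proposition 2,
$$\log\Sigma_k(n)=\max_{1\le m\le n}\{m(n-m)+\gamma_km\log m\}+O(n\log\log n).$$
For $m=n/2+x$, the expression in braces is at most $n^2/4+\frac12\gamma_kn\log n-x^2+\gamma_kx\log n$. The last two terms together are at most $O(\log^2n)$. Taking $m=\lfloor n/2\rfloor$ gives a matching lower bound up to $O(n)$. ∎

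## C Proof of Theorem 2

In this section, implied constants do not depend on $k$.

*Proof of (a).* For the lower bound, fix an order of the nodes and let $S$ consist of the first $\lceil n/2\rceil$. Pack into $S$ as many disjoint blocks of size $\min(k+1,|S|)$ as possible. They contain $\Omega(kn)$ pairs. Allow any set of forward edges within blocks and any set of edges from $S$ to its complement. All these DAGs are two-level, and by Lemma 1 no two are $k$-equivalent.

For the upper bound, put $\Lambda=\log(en/k)$. Then $\log n\le\log\binom n{\le k}\le k\Lambda$. We count edge maximal DAGs. Fix a topological order and all in-degrees $d_v$, in $2^{O(nk\Lambda)}$ ways. Define
$$x_v=\frac{100\Lambda}n\max(d_v-k,0),\qquad w_v=\log(1+2^{-x_v}),\qquad s=\sum_vw_v\le n.$$

Choose the parent sets in topological order. For a node $t$, apply Lemmas 2 and 4, taking for $A$ all earlier nodes and for $B$ those with $d_v>k$. The parent set $P$ is determined by $Q=(P\setminus B)\cup X$, and $\sum_{v\in Q}x_v\le100k\Lambda$. The number of such sets $Q$ is at most
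$$2^{100k\Lambda}\prod_v(1+2^{-x_v})=2^{s+100k\Lambda}.\tag{4}$$
If $s\le n/4$, multiplying over all nodes finishes the proof. Otherwise, we show that $t$ has at most $2^{(1-w_t)s+O(k\Lambda)}$ choices.

If $x_t\ge\Lambda$, then $w_t\le2^{-\Lambda}/\ln2\le k/n$. So $w_ts\le k$, and (4) suffices.

Let $x_t<\Lambda$. We claim that
$$\log\binom n{d_t}\le k\Lambda+\frac n{10}\min(x_t,1).\tag{5}$$
This is clear if $d_t\le k$. If $d_t>k$, the left side is at most $d_t\Lambda=k\Lambda+x_tn/100$. Since $d_t-k<n/100$, it is also at most
$$\log\binom nk+\log\binom n{d_t-k}\le k\Lambda+\frac n{100}\log(100e)\le k\Lambda+\frac n{10}.$$
This proves (5). The function $1-\log(1+2^{-x})$ is increasing and concave, vanishes at zero, and exceeds $0.4$ at one. As $s>n/4$, the last term of (5) is at most $(1-w_t)s$, as required.

Summing the exponents over all nodes gives $(n-s)s+O(nk\Lambda)\le n^2/4+O(nk\Lambda)$. ∎

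*Proof of (b).* There are at most $n!\,2^{\binom n2}$ DAGs, so $\log N_k(n)\le(1/2+o(1))n^2$ for every $k$. By (F2), distinct DAGs with a common topological order and in-degrees at most $k$ are not $k$-equivalent. There are $\prod_{i<n}\binom i{\le k}$ of them, and $\binom i{\le k}\ge2^{i-1}$ for $i\le2k$. This proves that $\liminf k/n\ge1/2$ is sufficient.

Conversely, let $k\le(1/2-\delta)n$ for a fixed $\delta>0$. Constants may now depend on $\delta$. Fix an order and include each forward edge independently with probability $1/2$. It suffices to show that the resulting DAG is edge maximal with probability $2^{-\Omega(n^2)}$, since then $N_k(n)\le n!\,2^{\binom n2-\Omega(n^2)}$.

Let $W$ be the last $\lceil\delta n\rceil$ nodes, and fix $j$ with $2^{-j}\le\delta/2$. A *gadget* is a tuple $p<c_1<\dots<c_j<t$ in $W$ such that all edges $p\to c_i\to t$ are present and $p\to t$ is absent. By a greedy choice, any set of at least $\delta n/2$ nodes of $W$ contains $\Omega(n^2)$ subsets of size $j+2$ that pairwise share at most one node. They form gadgets independently, each with probability $2^{-2j-1}$. By a union bound, with probability $1-2^{-\Omega(n^2)}$ every set of at least $\delta n/2$ nodes of $W$ contains a gadget. In that event, there are $\Omega(n)$ disjoint gadgets.

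Condition on the edges within $W$ and fix such gadgets. If the DAG is edge maximal, then by Lemmas 2 and 3(a), for each gadget at most $k$ nodes are parents of both $t$ and some $c_i$. The number of such nodes outside $W$ is binomial, with mean
$$(n-|W|)\frac{1-2^{-j}}2\ge\Big(\frac12-\frac{3\delta}4\Big)n-1.$$
By Hoeffding's inequality, it is at most $k$ with probability $2^{-\Omega(n)}$. Disjoint gadgets involve disjoint sets of edges, so these events are independent. All of them occur with probability $2^{-\Omega(n^2)}$. ∎
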